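\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{cite,framed,xcolor}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\definecolor{shadecolor}{rgb}{0.9,0.9,0.9}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sys}[1]{\mathsf{#1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\LinOp}{\mathscr{L}}
\newcommand{\PSD}{\mathscr{H}_{+}}
\newcommand{\density}{\mathscr{D}}
\newcommand{\CPTP}{\mathrm{CPTP}}
\newcommand{\iid}{\mathrm{iid}}
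\newcommand{\prl}{\mathrm{par}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\mle}{\preccurlyeq}
\newcommand{\mge}{\succcurlyeq}
\newcommand{\defeq}{\coloneqq}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{\Large\bfseries A de Finetti reduction for sequential quantum jammers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-dimensional quantum channels with a sequential jammer, an adversary who controls one input, keeps a quantum memory, and receives the environment of each use before choosing its next input. We prove that, after a secret random permutation of the $n$ uses, every such jammer is dominated in the completely positive order by one fixed mixture of i.i.d.\ jammers, up to a factor polynomial in $n$. The proof rests on a new de Finetti reduction, valid for any compact convex set of positive operators under a condition on product tests. It follows that parallel testers achieve the same pairs of error exponents against sequential, entangled and i.i.d.\ jammers, which answers a question of Fang and Hayashi.

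The uses of an adaptive protocol cannot be permuted. For such protocols we interleave many copies in an order-preserving way and obtain domination at an arbitrarily small exponential cost. For sequential testers, the three kinds of jammers therefore give the same regularized minimax Petz divergence of each order in $(0,1)$, and Chernoff exponents within a factor of two. With secret shared randomness they also give the same classical capacity, with or without entanglement or private feedback.
\end{abstract}

\section{Introduction}

Deciding which of two quantum channels describes a device is among the most basic statistical problems of quantum information theory. When the tester controls the whole input, the Stein exponent is the regularized channel relative entropy~\cite{WW19}. Adaptive strategies do not increase it~\cite{FFRS20}, and the strong converse has recently been established~\cite{GJL26,WY26,SS26,ZW26}. Finer quantities are more sensitive. For instance, adaptive testers can have a strictly larger Chernoff exponent than parallel ones~\cite{HHLW10,SHW22}.

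A second line of work hands the input to an adversary. Fang, Fawzi and Fawzi~\cite{FFF25} showed that an adversary who adapts its inputs to the channel environment has the same Stein exponent as one who does not. Fang and Hayashi~\cite{FH25} asked whether this remains true for error exponents. Fang and Cao~\cite{FC25} introduced a game in which a tester and a jammer each control one input, and proved a Stein's lemma for parallel strategies, leaving sequential strategies open. The twelve variants of the game analyzed in~\cite{FCCGH26} are also parallel, and so are the jammers in the coding theorems of~\cite{BDNW18,Bel24,CYB25}. For classical systems, adaptive adversaries in hypothesis testing are well understood~\cite{BHLP20,MSBDP23}.

In this paper we compare sequential and i.i.d.\ jammers by means of operator inequalities, which apply to many tasks at once. For a parallel jammer such an inequality is known. One permutes the channel uses, following Ahlswede~\cite{Ahl86}, and applies the de Finetti reduction of Christandl, K\"onig and Renner~\cite{CKR09} to the jammer's input state~\cite{BDNW18}. A sequential jammer has no such state, because its second input is made from the environment of the first use. One can apply a de Finetti reduction to the resulting channel instead, but the mixture must then be confined to the convex set of channels that the jammer can induce. Exact reductions are available for certain linear constraints, such as a fixed marginal~\cite{FR15}. The flexible reductions of~\cite{DSW16,LW17} accommodate convex constraints, but they give exponentially small weights to operators outside the set, and this is too much when exponents are compared. Sequential quantum adversaries are therefore usually handled one entropic quantity at a time, through chain rules and entropy accumulation~\cite{DFR20,MFSR24,FFF25}.

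To state the main result, let $\cN\in\CPTP(\sys{AE}:\sys{BF})$. The legitimate party controls $\sys A$ and receives $\sys B$. The jammer controls $\sys E$ and receives $\sys F$, which may be the entire environment. A jammer state $\sigma$ induces the channel
\begin{equation}\label{eq:induced}
\cN_\sigma(\rho_{\sys A})\defeq\tr_{\sys F}\cN(\rho_{\sys A}\otimes\sigma_{\sys E}).
\end{equation}
A sequential jammer acting on $n$ uses induces a channel from $\sys A^n$ to $\sys B^n$. Let $\bar J$ be its Choi operator averaged over all permutations of the uses, and let $d=\dim\sys A\cdot\dim\sys B$. We prove that
\begin{equation}\label{eq:main}
\bar J\ \mle\ \binom{n+d^2-1}{n}^{2}\int J(\cN_\sigma)^{\otimes n}\,\dd\mu(\sigma),
\end{equation}
where the probability measure $\mu$ depends neither on the jammer nor on $n$ (Theorem~\ref{thm:perm}). The prefactor is at most $(n+1)^{2d^2}$, whatever the sizes of $\sys E$, $\sys F$ and the jammer's memory. Thus a parallel protocol that fails with probability at most $\epsilon$ against i.i.d.\ jammers fails, once secretly permuted, with probability at most $(n+1)^{2d^2}\epsilon$ against sequential ones. A polynomial loss cannot be avoided (Appendix~\ref{app:example}).

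Inequality~\eqref{eq:main} comes from a de Finetti reduction for an arbitrary compact convex set $\cS$ of positive operators (Theorem~\ref{thm:definetti}). Up to a polynomial factor, a permutation-invariant operator is dominated by a mixture of tensor powers from $\cS$ if and only if no product test $X^{\otimes n}$ gives it a larger value than the best such tensor power. The proof replaces the coherent-state resolution of the symmetric projector with one adapted to $\cS$ (Lemma~\ref{lem:resolution}). We then extend the reduction to protocols that are themselves adaptive. Many copies are interleaved on randomly chosen time scales, so that each copy keeps its order and faces an i.i.d.\ jammer, at an arbitrarily small exponential cost (Theorem~\ref{thm:interleave}).

For parallel testers, it follows that the three classes of jammers give the same region of error exponents (Theorem~\ref{thm:parallel}). With trivial $\sys A$ this answers the question of~\cite{FH25}. In its fixed-rate form, the equality holds at every rate where the exponent is continuous. Testers with $o(n)$ rounds of adaptivity have the same region against sequential and parallel jammers. For fully sequential testers we prove equality of the regularized minimax Petz divergences of orders in $(0,1)$, but we compare the error exponents only up to a factor of two (Theorem~\ref{thm:sequential}). Finally, with secret shared randomness, the classical capacities against sequential jammers are those of the compound channel (Theorem~\ref{thm:coding}).

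Section~\ref{sec:prelim} defines jammers and testers. Section~\ref{sec:definetti} proves the reduction for convex sets, and Section~\ref{sec:jammers} derives the two reductions for sequential jammers. Section~\ref{sec:applications} applies them to discrimination and coding, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

We use the following conventions.
\begin{itemize}\setlength{\itemsep}{0pt}
\item All Hilbert spaces are finite-dimensional, logarithms are natural, and $[n]\defeq\{1,\dots,n\}$.
\item $\LinOp(\cH)$, $\PSD(\cH)$ and $\density(\cH)$ are the linear, positive semidefinite and density operators on $\cH$. The positive semidefinite order is written $\mle$, and $\|\cdot\|_p$ is the Schatten norm.
\item The Choi operator of a map $\mathcal C$ is $J(\mathcal C)\defeq\sum_{i,j}|i\rangle\langle j|\otimes\mathcal C(|i\rangle\langle j|)$. An inequality between Choi operators is the same as one between the maps in the completely positive order.
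\item For a compact set $\cS\subset\PSD(\cH)$, its support function is $h_\cS(X)\defeq\max_{S\in\cS}\tr[SX]$.
\item With $d$ the dimension of a single copy, we put
\begin{equation}\label{eq:constants}
g_n\defeq\binom{n+d^2-1}{n}\le(n+1)^{d^2},\qquad \kappa_{n,r}\defeq\Big(\frac nr+1\Big)^{2d^2r}.
\end{equation}
If $n_1+\dots+n_r=n$ with $n_t\ge0$, the AM--GM inequality gives $\prod_tg_{n_t}^2\le\kappa_{n,r}$.
\end{itemize}

\begin{definition}[Jammers]
Let $\cN\in\CPTP(\sys{AE}:\sys{BF})$. A \emph{sequential jammer} for $n$ uses consists of a state on $\sys E_1\sys Q_1$ and channels $\sys F_i\sys Q_i\to\sys E_{i+1}\sys Q_{i+1}$ for $i<n$. The memories $\sys Q_i$ have arbitrary dimension, and $\sys F_n\sys Q_n$ is discarded at the end. Connecting the jammer to $n$ copies of $\cN$ gives a channel $\sys A^n\to\sys B^n$. The set of Choi operators obtained in this way is $\cJ_n^{\seq}(\cN)$.

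A \emph{parallel jammer} prepares an arbitrary state on $\sys E^n$ and ignores $\sys F^n$. An \emph{i.i.d.\ jammer} is a parallel jammer whose state is $\sigma^{\otimes n}$. The corresponding sets satisfy $\cJ_n^{\iid}(\cN)\subset\cJ_n^{\prl}(\cN)\subset\cJ_n^{\seq}(\cN)$.
\end{definition}

\begin{definition}[Testers]
A \emph{sequential tester} is a quantum circuit, with private memory and randomness, that supplies $\sys A_i$ and then receives $\sys B_i$ for $i=1,\dots,n$. It has \emph{$r$ rounds} if the uses are split into $r$ consecutive batches of fixed sizes, and all inputs of a batch are prepared before any output of that batch is used. A tester with one round is called \emph{parallel}.
\end{definition}

We need two standard facts. The first is the link-product description of quantum networks.

\begin{fact}[\cite{GW07,CDP09}]\label{fact:link}
For every sequential tester there is a completely positive map $\Gamma$, depending only on the tester, such that its final state against $J\in\cJ_n^{\seq}(\cN)$ is $\Gamma(J)$. In particular, each measurement outcome has probability $\tr[TJ]$ for some $T\mge0$. If $k$ independent testers act on disjoint sets of uses, interleaved in any way, their joint final state is $(\Gamma_1\otimes\dots\otimes\Gamma_k)(J)$, with the tensor factors of $J$ grouped by tester.
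\end{fact}

\begin{fact}[{Alberti~\cite{Alb83}; see \cite[Section 3.2]{Wat18}}]\label{fact:alberti}
For $S,P\in\PSD(\cH)$,
\begin{equation}
2\big\|S^{1/2}P^{1/2}\big\|_1=\inf_{X\succ0}\big(\tr[SX]+\tr[PX^{-1}]\big).
\end{equation}
\end{fact}

\section{A de Finetti reduction for convex sets}\label{sec:definetti}

The reduction of~\cite{CKR09} starts by writing the projector $P_{\mathrm{sym}}$ onto the symmetric subspace as an integral of $|x\rangle\langle x|^{\otimes n}$ over the Euclidean sphere. We need the same identity for an arbitrary complex norm, with $x$ in the unit ball and $\langle x|$ replaced by a functional in the dual ball.

\begin{shaded}
\begin{lemma}(Resolution of the symmetric projector.)\label{lem:resolution}
Let $\cK$ be the unit ball of a complex norm on $\mathbb C^D$, and let $\cK^\circ\defeq\{z:|\langle z|x\rangle|\le1\text{ for all }x\in\cK\}$. There is a probability measure $\nu$ on $\cK\times\cK^\circ$ such that, for all $n\ge1$,
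\begin{equation}\label{eq:resolution}
P_{\mathrm{sym}}=\binom{n+D-1}{n}\int\big(|x\rangle\langle z|\big)^{\otimes n}\,\dd\nu(x,z).
\end{equation}
\end{lemma}
\end{shaded}

This lemma is a form of the classical Cauchy--Leray formula for convex domains~\cite{Ler59,APS04}. It implies that the symmetric injective and projective tensor norms agree up to a polynomial factor. Their agreement up to subexponential factors was proved by Finski~\cite[Theorem~3.13]{Fin22}. We give a direct proof by integration by parts.

\begin{proof}
Write $\partial_j$ and $\bar\partial_j$ for the Wirtinger derivatives, and let $\varphi(x)\defeq\|x\|^2$. Assume first that $\varphi$ is smooth away from $0$ and that its complex Hessian is positive definite there. Put
\begin{equation}
y_j\defeq\partial_j\varphi,\qquad H_{jk}\defeq\bar\partial_ky_j .
\end{equation}
Under positive dilations, $y$ is homogeneous of degree one and $H$ of degree zero. Differentiating $\varphi(tx)=t\bar t\,\varphi(x)$ in $t$ gives
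\begin{equation}\label{eq:euler}
\varphi=\sum_lx_ly_l .
\end{equation}

Let $C_{jk}$ be the cofactors of $H$, so that $\sum_kC_{jk}H_{lk}=\delta_{jl}\det H$. They obey the Piola identity $\sum_k\bar\partial_kC_{jk}=0$, because the second derivatives $\bar\partial_k\bar\partial_{k'}y_l$ are symmetric in $k,k'$ and enter this sum with antisymmetric coefficients. The derivation $L_j\defeq\sum_kC_{jk}\bar\partial_k$ satisfies
\begin{equation}
L_jx_l=0,\qquad L_jy_l=\delta_{jl}\det H,\qquad L_j\varphi=x_j\det H,
\end{equation}
where the last equality uses~\eqref{eq:euler}. Hence, for every polynomial $f(x,y)$,
\begin{equation}\label{eq:divergence}
\sum_k\bar\partial_k\big(C_{jk}\,f\,e^{-\varphi}\big)=\Big(\frac{\partial f}{\partial y_j}-x_jf\Big)e^{-\varphi}\det H .
\end{equation}
The functions $C_{jk}fe^{-\varphi}$ are bounded near $0$ and decay rapidly at infinity. By the divergence theorem, the integral of~\eqref{eq:divergence} over $\mathbb C^D\setminus\{0\}$ vanishes.

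Now draw $x$ with density proportional to $e^{-\varphi}\det H$. We have shown that $\E[x_jf]=\E[\partial f/\partial y_j]$. Iterating, for multi-indices $a,b$ with $|a|=|b|=n$,
\begin{equation}
\E[x^ay^b]=\delta_{ab}\,a!\,.
\end{equation}
Put $s\defeq\|x\|$, $u\defeq x/s$ and $v\defeq y(x)/s=y(u)$. Since $\det H$ has degree zero, $s$ is independent of $u$ and has density proportional to $s^{2D-1}e^{-s^2}$. Thus $\E[s^{2n}]=(n+D-1)!/(D-1)!$, and
\begin{equation}\label{eq:moments}
\binom{n+D-1}{n}\E[u^av^b]=\delta_{ab}\,\frac{a!}{n!}.
\end{equation}
The right-hand side is the matrix element of $P_{\mathrm{sym}}$ between two basis strings of types $a$ and $b$. So the law of $(u,\bar v)$ satisfies~\eqref{eq:resolution}.

Clearly $u\in\cK$. The derivative of $\varphi$ at $u$ in a direction $w$ is $2\operatorname{Re}\sum_jv_jw_j$, and it is at most $2\|w\|$ by the triangle inequality. Varying the phase of $w$ gives $\bar v\in\cK^\circ$.

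For a general norm, take a dense sequence $(z_i)$ in $\cK^\circ$ and set
\begin{equation}
\varphi_p(x)\defeq\Big(\sum_{i\le p}|\langle z_i|x\rangle|^{2p}\Big)^{1/p}+\frac1p\langle x|x\rangle .
\end{equation}
For large integers $p$, the vectors $z_1,\dots,z_p$ span $\mathbb C^D$, so $\varphi_p$ is the square of a norm and is smooth away from $0$. Its first term is convex, so its complex Hessian is at least $I/p$. Moreover, $\varphi_p\to\varphi$ uniformly on the Euclidean sphere. The measure constructed above for $\varphi_p$ is therefore supported in $(1+o(1))(\cK\times\cK^\circ)$. A weak limit point of these measures is supported in $\cK\times\cK^\circ$ and satisfies~\eqref{eq:resolution} for every $n$.
\end{proof}

We apply the lemma to the square roots of the elements of $\cS$. The next statement describes the dual ball in terms of positive tests.

\begin{shaded}
\begin{lemma}(Dual ball.)\label{lem:dual}
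Let $\cS\subset\PSD(\cH)$ be compact and convex and contain a positive definite operator. Then
\begin{equation}\label{eq:K}
\cK\defeq\{Z\in\LinOp(\cH):ZZ^\dagger\mle S\text{ for some }S\in\cS\}
\end{equation}
is the unit ball of a complex norm. With respect to the Hilbert--Schmidt inner product, every $Y\in\cK^\circ$ satisfies
\begin{equation}\label{eq:dual}
\inf_{X\succ0}\ h_\cS(X)\,\tr[Y^\dagger X^{-1}Y]\le1 .
\end{equation}
\end{lemma}
\end{shaded}
\begin{proof}
The set $\cK$ is compact, is invariant under phases and contains a neighborhood of $0$. It is convex because $\cS$ is convex and $Z\mapsto ZZ^\dagger$ is operator convex. This proves the first claim.

Let $Y\in\cK^\circ$. For $S\in\cS$ and every unitary $U$ we have $S^{1/2}U\in\cK$, so $\|S^{1/2}Y\|_1\le1$. The function $\tr[SX]+\tr[YY^\dagger X^{-1}]$ is affine in $S$, and continuous and convex in $X\succ0$. Sion's minimax theorem~\cite{Sion58} and Fact~\ref{fact:alberti} give
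\begin{equation}
\inf_{X\succ0}\big(h_\cS(X)+\tr[Y^\dagger X^{-1}Y]\big)=\max_{S\in\cS}2\|S^{1/2}Y\|_1\le2 .
\end{equation}
The AM--GM inequality now yields~\eqref{eq:dual}.
\end{proof}

\begin{shaded}
\begin{theorem}(De Finetti reduction for convex sets.)\label{thm:definetti}
Let $\dim\cH=d$, and let $\cS\subset\PSD(\cH)$ be nonempty, compact and convex. There is a probability measure $\mu$ on $\cS$, depending only on $\cS$, such that the operators $\Omega_n\defeq\int S^{\otimes n}\,\dd\mu(S)$ have the following properties for all $n\ge1$ and $\lambda\ge0$.
\begin{enumerate}
\item If $\rho\in\PSD(\cH^{\otimes n})$ is permutation invariant and
\begin{equation}\label{eq:hyp1}
\tr[\rho X^{\otimes n}]\le\lambda\,h_\cS(X)^n\qquad\text{for all }X\mge0,
\end{equation}
then $\rho\mle\lambda\,g_n^2\,\Omega_n$.
\item More generally, split the $n$ factors into blocks of sizes $n_1,\dots,n_r$. If $\rho\in\PSD(\cH^{\otimes n})$ is invariant under permutations within each block and
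\begin{equation}\label{eq:hyp2}
\tr\Big[\rho\bigotimes_{t=1}^rX_t^{\otimes n_t}\Big]\le\lambda\prod_{t=1}^rh_\cS(X_t)^{n_t}\qquad\text{for all }X_1,\dots,X_r\mge0,
\end{equation}
then $\rho\mle\lambda\bigotimes_{t=1}^rg_{n_t}^2\Omega_{n_t}$.
\end{enumerate}
\end{theorem}
\end{shaded}
\begin{proof}
It suffices to prove the second statement. Let $P$ project onto the span of the supports of the elements of $\cS$. For $X=I+c(I-P)$ with $c>0$, we have $h_\cS(X)=h_\cS(I)$ and $X^{\otimes n}\mge c(I-P^{\otimes n})$. Letting $c\to\infty$ in~\eqref{eq:hyp2} shows that $\rho$ is supported on $P^{\otimes n}$. The case $P=0$ is trivial. Otherwise we replace $\cH$ by the range of $P$, which does not increase $g_n$. By convexity, $\cS$ now contains a positive definite operator.

Let $\cK$ be as in~\eqref{eq:K}, and let $\nu$ be the measure of Lemma~\ref{lem:resolution}, with $D=d^2$. The compact set $\{(Z,S)\in\cK\times\cS:ZZ^\dagger\mle S\}$ projects onto $\cK$. A continuous surjection between compact metric spaces has a Borel section, so there is a Borel map $Z\mapsto S(Z)\in\cS$ with $ZZ^\dagger\mle S(Z)$. Define $\mu$ as the law of $S(Z)$ when $(Z,Y)\sim\nu$.

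The operator $R\defeq\rho^{1/2}$ commutes with the permutations within each block. As a vector in $\LinOp(\cH)^{\otimes n}$, it therefore lies in the tensor product of the symmetric subspaces of the blocks. Write $\boldsymbol Z\defeq\bigotimes_tZ_t^{\otimes n_t}$, define $\boldsymbol Y$ and $\boldsymbol X$ in the same way, and put $G\defeq\prod_tg_{n_t}$. Applying~\eqref{eq:resolution} in each block gives
\begin{equation}\label{eq:expansion}
R=G\int\tr[\boldsymbol Y^\dagger R]\;\boldsymbol Z\ \prod_{t=1}^r\dd\nu(Z_t,Y_t).
\end{equation}
For any $X_1,\dots,X_r\succ0$, the Cauchy--Schwarz inequality and~\eqref{eq:hyp2} bound the coefficients:
\begin{equation}
\big|\tr[\boldsymbol Y^\dagger R]\big|^2\le\tr[\boldsymbol Y^\dagger\boldsymbol X^{-1}\boldsymbol Y]\,\tr[\rho\boldsymbol X]
\le\lambda\prod_{t=1}^r\Big(h_\cS(X_t)\tr[Y_t^\dagger X_t^{-1}Y_t]\Big)^{n_t}.
\end{equation}
Taking the infimum over each $X_t$, Lemma~\ref{lem:dual} gives $|\tr[\boldsymbol Y^\dagger R]|^2\le\lambda$. Hence, for every $\psi\in\cH^{\otimes n}$,
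\begin{align}
\langle\psi|\rho|\psi\rangle=\|R^\dagger\psi\|^2
&\le\lambda G^2\Big(\int\|\boldsymbol Z^\dagger\psi\|\,\dd\nu^{\otimes r}\Big)^2\label{eq:c1}\\
&\le\lambda G^2\int\langle\psi|\boldsymbol Z\boldsymbol Z^\dagger|\psi\rangle\,\dd\nu^{\otimes r}\label{eq:c2}\\
&\le\lambda G^2\,\langle\psi|\textstyle\bigotimes_t\Omega_{n_t}|\psi\rangle .\label{eq:c3}
\end{align}
Here~\eqref{eq:c1} is the triangle inequality in~\eqref{eq:expansion}, \eqref{eq:c2} is Jensen's inequality, and~\eqref{eq:c3} follows from $Z_tZ_t^\dagger\mle S(Z_t)$.
\end{proof}

\begin{remark}
The hypothesis is also necessary. If $\rho\mle\lambda\int S^{\otimes n}\dd\mu'(S)$ for any probability measure $\mu'$ on $\cS$, then~\eqref{eq:hyp1} holds. So the best constant in a de Finetti reduction over $\cS$ is determined by product tests to within a factor $g_n^2$. For $\cS=\density(\cH)$ we recover the reduction of~\cite{CKR09}, with $g_n^2$ in place of $g_n$. For classical conditional distributions with CHSH symmetry, Jandura and Tan~\cite{JT21} derived a reduction to the convex set of quantum correlations from threshold theorems, which is a commutative precedent for Theorem~\ref{thm:definetti}.
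\end{remark}

The generalized asymptotic equipartition property of~\cite{FFF24} concerns convex families that are closed under tensor products and have submultiplicative support functions. The next corollary shows that the regularized relative entropy to such a family depends only on its single-copy set.

\begin{shaded}
\begin{corollary}\label{cor:families}
Let $\cS$ and $\Omega_n$ be as in Theorem~\ref{thm:definetti}. Let $\mathcal A_n\subset\PSD(\cH^{\otimes n})$ be a convex set that contains $S^{\otimes n}$ for all $S\in\cS$, and whose elements satisfy~\eqref{eq:hyp1} with $\lambda=1$. Then the Umegaki relative entropy of any permutation-invariant state $\rho$ obeys
\begin{equation}
D(\rho\|\Omega_n)-2\log g_n\le\inf_{\tau\in\mathcal A_n}D(\rho\|\tau)\le D(\rho\|\Omega_n).
\end{equation}
\end{corollary}
\end{shaded}
\begin{proof}
The upper bound holds because $\Omega_n\in\mathcal A_n$. For $\tau\in\mathcal A_n$, its average $\bar\tau$ over permutations satisfies~\eqref{eq:hyp1}, so $\bar\tau\mle g_n^2\Omega_n$. Data processing and operator monotonicity of the logarithm give $D(\rho\|\tau)\ge D(\rho\|\bar\tau)\ge D(\rho\|\Omega_n)-2\log g_n$.
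\end{proof}

\section{Reduction of sequential jammers}\label{sec:jammers}

Fix $\cN\in\CPTP(\sys{AE}:\sys{BF})$ and let $d=\dim\sys A\cdot\dim\sys B$. From now on,
\begin{equation}
\cS\defeq\{J(\cN_\sigma):\sigma\in\density(\cH_{\sys E})\}.
\end{equation}
This set is compact and convex. We write $\Omega_n$, or $\Omega_n^\cN$, for the operators of Theorem~\ref{thm:definetti}. Note that $\Omega_n\in\conv\cJ_n^{\iid}(\cN)$. The following elementary bound is the only property of sequential jammers that the two operator inequalities of this section require.

\begin{shaded}
\begin{lemma}(Product tests.)\label{lem:product}
For all $J\in\cJ_n^{\seq}(\cN)$ and $X_1,\dots,X_n\in\PSD(\cH_{\sys{AB}})$,
\begin{equation}
\tr[J\,(X_1\otimes\dots\otimes X_n)]\le\prod_{i=1}^nh_\cS(X_i).
\end{equation}
\end{lemma}
\end{shaded}
\begin{proof}
For $X\mge0$, define a completely positive map from $\sys E$ to $\sys F$ by
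\begin{equation}
\Phi_X(\sigma)\defeq\tr_{\sys{AB}}\Big[(X\otimes I_{\sys F})\sum_{a,a'}|a\rangle\langle a'|\otimes\cN\big(|a\rangle\langle a'|\otimes\sigma\big)\Big].
\end{equation}
For every state $\sigma$ we have $\tr\Phi_X(\sigma)=\tr[XJ(\cN_\sigma)]\le h_\cS(X)$. Therefore $\Phi_X\otimes\mathrm{id}_{\sys Q}$ multiplies the trace of a positive operator by at most $h_\cS(X)$. The left-hand side of the claim is the trace of the operator obtained by running the jammer with $\Phi_{X_i}$ in place of the $i$th use. The jammer's own operations preserve the trace, and the claim follows.
\end{proof}

\begin{shaded}
\begin{theorem}(Reduction by permutation.)\label{thm:perm}
Let $J\in\cJ_n^{\seq}(\cN)$. Its average $\bar J$ over all permutations of the $n$ uses satisfies
\begin{equation}\label{eq:perm}
\bar J\mle g_n^2\,\Omega_n .
\end{equation}
If instead $\bar J$ is the average over permutations within blocks of sizes $n_1,\dots,n_r$, then
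\begin{equation}\label{eq:blocks}
\bar J\mle\kappa_{n,r}\;\Omega_{n_1}\otimes\dots\otimes\Omega_{n_r}.
\end{equation}
\end{theorem}
\end{shaded}
\begin{proof}
The averaging does not change the trace against $\bigotimes_tX_t^{\otimes n_t}$. By Lemma~\ref{lem:product}, $\bar J$ satisfies the hypothesis of Theorem~\ref{thm:definetti} with $\lambda=1$.
\end{proof}

A parallel protocol faces $\bar J$ if it permutes its inputs at random and undoes the permutation on the outputs. The permutation is not announced to the jammer, but the bound already accounts for anything that the jammer learns about it through $\sys F$.

A sequential protocol cannot do this, since its later inputs depend on its earlier outputs. We therefore run $k$ protocols side by side, each with $m$ uses, and call them \emph{threads}. A \emph{schedule} is an ordering of the pairs $(j,i)\in[k]\times[m]$ in which $(j,i)$ precedes $(j,i+1)$. It assigns the $i$th query of thread $j$ to one of the $n=km$ channel uses. Given a random schedule and $J\in\cJ_n^{\seq}(\cN)$, let $\widetilde J$ be the average of $J$ after its tensor factors have been relabelled by the pairs $(j,i)$. By Fact~\ref{fact:link}, this is the operator that the threads face.

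It is not enough to run all first queries, then all second queries, and so on, because the jammer could use a different state at each stage. We spread the threads over many time scales and use the fact that a bounded sequence has nearly constant local averages at most scales. This idea comes from the work of Drucker~\cite{Dru13} and of Qiao and Valiant~\cite{QV19} on predicting adversarial sequences.

\begin{shaded}
\begin{theorem}(Reduction by interleaving.)\label{thm:interleave}
Let $m\ge2$ and $L\ge1$ be integers, let $k$ be a positive multiple of $Lm^L$, and let $n=km$. There is a random schedule, depending only on $(m,L,k)$, such that for every $\cN$ and every $J\in\cJ_n^{\seq}(\cN)$,
\begin{equation}\label{eq:interleave}
\widetilde J\mle e^{n\delta}\,\Omega_m^{\otimes k},\qquad
\delta=\delta(m,L)\defeq\frac{4d^2\log(m+1)}{m}+\frac{2\sqrt d}{L^{1/4}}.
\end{equation}
\end{theorem}
\end{shaded}
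\begin{proof}
\emph{The schedule.} Put $r\defeq m^L$ and $k=qLr$. We divide time into $r$ consecutive \emph{epochs}. For $\ell=0,\dots,L$, partition $[r]$ into $m^\ell$ intervals of equal length, the intervals of level $\ell$. An interval $I$ of level $\ell<L$ is the union of $m$ intervals $I_1<\dots<I_m$ of level $\ell+1$. Assign $q|I|$ threads to each such $I$. Each level receives $qr$ threads, so all $k$ threads are assigned. Write $I(j)$ for the interval of thread $j$.

Independently for all $(j,i)$, draw an epoch $t(j,i)$ uniformly from $I(j)_i$. Execute the epochs in order, and execute the queries within each epoch in a uniformly random order. Since $t(j,i)<t(j,i+1)$, this is a schedule.

\emph{Reduction to a jammer that is constant on each epoch.} Condition on all the $t(j,i)$, and let $n_t$ be the number of queries in epoch $t$. Averaging over the orders within the epochs symmetrizes $J$ within consecutive blocks of sizes $n_t$. By~\eqref{eq:blocks}, the conditional average is at most
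\begin{equation}
\kappa_{n,r}\int\bigotimes_{(j,i)}S_{t(j,i)}\ \dd\mu(S_1)\cdots\dd\mu(S_r).
\end{equation}
Here we use that $\mu$ does not depend on the block sizes. Let $S_I\defeq|I|^{-1}\sum_{t\in I}S_t$, which belongs to $\cS$ by convexity. Averaging over the independent choices of epochs gives
\begin{equation}\label{eq:step1}
\widetilde J\mle\kappa_{n,r}\int\bigotimes_{(j,i)}S_{I(j)_i}\ \dd\mu(S_1)\cdots\dd\mu(S_r).
\end{equation}
We bound the integrand for fixed $S_1,\dots,S_r\in\cS$.

\emph{Local averages are close on most scales.} Work on the span of the supports of the elements of $\cS$, and let $S_*\in\cS$ maximize the determinant there. Then $S_*$ is invertible on this space. Differentiating $\log\det$ along the segment from $S_*$ to $S\in\cS$ gives $\tr[S_*^{-1}S]\le d$. For Hermitian $X$ on this space, define the Euclidean norm $\|X\|_*\defeq\|S_*^{-1/2}XS_*^{-1/2}\|_2$. Then
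\begin{equation}\label{eq:starnorm}
\|S\|_*\le d\quad\text{for all }S\in\cS,\qquad X\mle\|X\|_*\,S_* .
\end{equation}
Let $t$ be uniform in $[r]$, and let $M_\ell\defeq S_I$ for the interval $I$ of level $\ell$ that contains $t$. The sequence $M_0,\dots,M_L$ is a martingale. Its increments are orthogonal, so $\sum_{\ell<L}\E\|M_{\ell+1}-M_\ell\|_*^2\le d^2$.

Put $\Delta_{j,i}\defeq\|S_{I(j)_i}-S_{I(j)}\|_*$. For a uniformly random pair $(j,i)$, the level of $I(j)$ is uniform, the interval is uniform within its level, and the subinterval is uniform within the interval. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:martingale}
\frac1n\sum_{(j,i)}\Delta_{j,i}=\frac1L\sum_{\ell<L}\E\|M_{\ell+1}-M_\ell\|_*\le\frac d{\sqrt L}.
\end{equation}

\emph{Reduction to a jammer that is constant on each thread.} Let $\eta\defeq\sqrt d\,L^{-1/4}$, and define $S'_j\defeq(S_{I(j)}+\eta S_*)/(1+\eta)\in\cS$. By~\eqref{eq:starnorm},
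\begin{equation}
S_{I(j)_i}\mle S_{I(j)}+\Delta_{j,i}S_*\mle\Big(1+\frac{\Delta_{j,i}}\eta\Big)(1+\eta)\,S'_j .
\end{equation}
Take the tensor product over $(j,i)$ and use~\eqref{eq:martingale} together with $d/(\eta\sqrt L)=\eta$. This gives
\begin{equation}\label{eq:step3}
\bigotimes_{(j,i)}S_{I(j)_i}\mle e^{2\eta n}\bigotimes_{j=1}^k(S'_j)^{\otimes m}\mle e^{2\eta n}\,g_m^{2k}\,\Omega_m^{\otimes k},
\end{equation}
where the last step applies Theorem~\ref{thm:definetti} to each $(S'_j)^{\otimes m}$.

Finally, $n/r=qLm\ge m$, and $x^{-1}\log(x+1)$ is decreasing. So both $\log\kappa_{n,r}$ and $\log g_m^{2k}$ are at most $2d^2n\log(m+1)/m$. Combining~\eqref{eq:step1} and~\eqref{eq:step3} proves the theorem.
\end{proof}

\begin{shaded}
\begin{corollary}\label{cor:threads}
In the setting of Theorem~\ref{thm:interleave}, let the threads be independent sequential testers, not necessarily identical. Suppose that each has an outcome, called failure, whose probability is at most $p\le1$ against every i.i.d.\ jammer. Then, against every sequential jammer and for every $\theta\in(0,1]$,
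\begin{equation}
\Pr[\text{at least }\theta k\text{ threads fail}]\le e^{n\delta}\,2^k\,p^{\theta k}.
\end{equation}
\end{corollary}
\end{shaded}
\begin{proof}
By Fact~\ref{fact:link}, the probability is $\tr[T\widetilde J]\le e^{n\delta}\tr[T\Omega_m^{\otimes k}]$ for some $T\mge0$. Under $\Omega_m^{\otimes k}$ the threads fail independently, each with probability at most $p$. A union bound over the sets of $\lceil\theta k\rceil$ threads completes the proof.
\end{proof}

In asymptotic statements we fix $m$ and $L$ and let $k$ grow. Other blocklengths are handled by discarding the last uses, of which there are fewer than $Lm^{L+1}$. This has no effect on rates.

\section{Discrimination and coding against sequential jammers}\label{sec:applications}

Let $\cN,\cM\in\CPTP(\sys{AE}:\sys{BF})$. Consider a tester that accepts $\cN$ with probability $\tr[T_0J]$ and rejects it with probability $\tr[T_1J]$. As in~\cite{FC25}, the jammer may know the hypothesis. For $\star\in\{\iid,\prl,\seq\}$, the two errors are
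\begin{equation}
\alpha^\star\defeq\sup_{J\in\cJ_n^\star(\cN)}\tr[T_1J],\qquad
\beta^\star\defeq\sup_{J\in\cJ_n^\star(\cM)}\tr[T_0J].
\end{equation}
Let $\beta^\star_{n,r}(\epsilon)$ be the infimum of $\beta^\star$ over testers with $n$ uses, $r$ rounds and $\alpha^\star\le\epsilon$. The quantity studied in~\cite{FC25} is $\beta^{\prl}_{n,1}(\epsilon)$.

A pair $(a,b)$ of positive numbers is \emph{achievable} by a class of testers against $\star$ jammers if some sequence of such testers has $\liminf_n-\frac1n\log\alpha^\star\ge a$ and $\liminf_n-\frac1n\log\beta^\star\ge b$. The \emph{Chernoff exponent} is the supremum of all $a$ such that $(a,a)$ is achievable, and is zero if there is no such $a$.

\begin{shaded}
\begin{theorem}(Parallel and few-round testers.)\label{thm:parallel}
For all $1\le r\le n$ and $\epsilon\in[0,1]$,
\begin{gather}
\beta^{\iid}_{n,1}(\epsilon)\le\beta^{\prl}_{n,1}(\epsilon)\le\beta^{\seq}_{n,1}(\epsilon)\le g_n^2\,\beta^{\iid}_{n,1}(\epsilon/g_n^2),\label{eq:oneround}\\
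\beta^{\prl}_{n,r}(\epsilon)\le\beta^{\seq}_{n,r}(\epsilon)\le\kappa_{n,r}\,\beta^{\prl}_{n,r}(\epsilon/\kappa_{n,r}).\label{eq:rrounds}
\end{gather}
Parallel testers achieve the same pairs of exponents against i.i.d., parallel and sequential jammers. Testers with $o(n)$ rounds achieve the same pairs against parallel and sequential jammers.
\end{theorem}
\end{shaded}
\begin{proof}
The lower bounds follow from the inclusions between the classes of jammers. Given a parallel tester $(T_0,T_1)$, let it permute its uses at random. The new tester is again parallel. For $J\in\cJ_n^{\seq}(\cN)$, Theorem~\ref{thm:perm} bounds its type-I error by
\begin{equation}
\tr[T_1\bar J]\le g_n^2\tr[T_1\Omega_n^\cN]\le g_n^2\,\alpha^{\iid}.
\end{equation}
The same argument with $\cM$ bounds its type-II error by $g_n^2\beta^{\iid}$. This proves~\eqref{eq:oneround}.

A tester with $r$ rounds can permute the uses within each batch. The operator $\Omega_{n_1}\otimes\dots\otimes\Omega_{n_r}$ is induced by a parallel jammer, so~\eqref{eq:blocks} gives~\eqref{eq:rrounds} in the same way. These constructions multiply both errors by at most $g_n^2$ and $\kappa_{n,r}$, respectively. The statements on exponents follow because $\log g_n=O(\log n)$, and $\log\kappa_{n,r}=o(n)$ when $r=o(n)$.
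\end{proof}

\begin{remark}[Error exponents]
Let $B^\star(a)\defeq\liminf_n-\frac1n\log\beta^\star_{n,1}(e^{-na})$ be the Hoeffding exponent. By~\eqref{eq:oneround},
\begin{equation}
\lim_{a'\downarrow a}B^{\iid}(a')\le B^{\seq}(a)\le B^{\prl}(a)\le B^{\iid}(a).
\end{equation}
The three functions thus agree wherever the monotone function $B^{\iid}$ is right-continuous, and in particular at all but countably many rates. The same holds with the two errors exchanged. The Chernoff exponents agree without exception. When $\sys A$ is trivial, $\cJ_n^{\seq}$ and $\cJ_n^{\prl}$ are the adaptive and non-adaptive sets compared in~\cite{FH25}.
\end{remark}

\begin{remark}[Fixed type-I error]
Suppose that $\cN_\sigma$ does not depend on $\sigma$, as when one verifies that a device ignores its untrusted input. Tracing out the systems $\sys F_n,\dots,\sys F_1$ in turn shows that $\cJ_n^{\seq}(\cN)$ consists of a single permutation-invariant operator. The permutation then leaves the type-I error unchanged, and
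\begin{equation}
0\le\log\beta^{\seq}_{n,1}(\epsilon)-\log\beta^{\iid}_{n,1}(\epsilon)\le2d^2\log(n+1)
\end{equation}
whenever $\beta^{\iid}_{n,1}(\epsilon)>0$. Thus the second-order terms, if they exist, also coincide.

For general $\cN$, let $D^{\mathrm{mx},\infty}$ be the regularized minimax channel divergence. The proof of~\cite[Theorem~19]{FC25} shows that for every $R<D^{\mathrm{mx},\infty}$ there is a constant $c$ such that $-\log\beta^{\prl}_{n,1}(\epsilon)\ge nR-c\log(1/\epsilon)$ for all $\epsilon\in(0,1)$ and all large $n$. Replacing $\epsilon$ by $\epsilon/g_n^2$ costs only $O(\log n)$. By~\eqref{eq:oneround}, the Stein's lemma of~\cite{FC25} for parallel testers therefore extends to sequential jammers.
\end{remark}

We turn to testers with no restriction on adaptivity. For $s\in(0,1)$, let $Q_s(\rho\|\tau)\defeq\tr[\rho^s\tau^{1-s}]$, and let $D_s\defeq\frac1{s-1}\log Q_s$ be the Petz divergence. The sequential version of the minimax channel divergence is
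\begin{equation}
V_s^\star(n)\defeq\sup_\Gamma\ \inf_{\substack{J\in\conv\cJ_n^\star(\cN)\\ J'\in\conv\cJ_n^\star(\cM)}}D_s\big(\Gamma(J)\,\big\|\,\Gamma(J')\big),
\end{equation}
where $\Gamma$ ranges over sequential testers without the final measurement. The convex hulls let the jammer randomize, which matters only in the i.i.d.\ case.

\begin{shaded}
\begin{theorem}(Sequential testers.)\label{thm:sequential}
For any $\cN,\cM\in\CPTP(\sys{AE}:\sys{BF})$, the following hold.
\begin{enumerate}
\item For every $s\in(0,1)$, the limit $\lim_n\frac1nV_s^\star(n)$ exists in $[0,\infty]$ and is the same for $\star=\iid$, $\prl$ and $\seq$.
\item If sequential testers achieve $(a,b)$ against i.i.d.\ jammers, then against sequential jammers they achieve every positive pair $(a',b')$ with $a'/a+b'/b<1$. In particular, the Chernoff exponents of sequential testers against the three classes of jammers are within a factor of two.
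\end{enumerate}
\end{theorem}
\end{shaded}
\begin{proof}
Put $W(m)\defeq\sup_\Gamma D_s(\Gamma(\Omega_m^\cN)\|\Gamma(\Omega_m^\cM))$. By inclusion,
\begin{equation}\label{eq:chain}
V_s^{\seq}(n)\le V_s^{\prl}(n)\le V_s^{\iid}(n)\le W(n).
\end{equation}
Fix a tester $\Gamma$ with $m$ uses. Run $k$ copies of it under the schedule of Theorem~\ref{thm:interleave}, which is the same for both hypotheses, and then discard the schedule. For sequential jammers $J$ and $J'$ under the two hypotheses, the final states satisfy
\begin{equation}
\Gamma^{\otimes k}(\widetilde J)\mle e^{n\delta}\,\Gamma(\Omega_m^\cN)^{\otimes k},\qquad
\Gamma^{\otimes k}(\widetilde J')\mle e^{n\delta}\,\Gamma(\Omega_m^\cM)^{\otimes k}.
\end{equation}
These bounds extend to mixtures of jammers by linearity. Since $x^s$ and $x^{1-s}$ are operator monotone, $Q_s$ is increasing in each argument. Therefore
\begin{equation}
Q_s\big(\Gamma^{\otimes k}(\widetilde J)\,\big\|\,\Gamma^{\otimes k}(\widetilde J')\big)\le e^{n\delta}\,Q_s\big(\Gamma(\Omega_m^\cN)\,\big\|\,\Gamma(\Omega_m^\cM)\big)^k .
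\end{equation}
Letting $k\to\infty$ and then optimizing $\Gamma$ gives
\begin{equation}
\liminf_{n\to\infty}\frac1nV_s^{\seq}(n)\ge\frac{W(m)}m-\frac{\delta(m,L)}{1-s}.
\end{equation}
Let $L\to\infty$ and take the upper limit in $m$. Together with~\eqref{eq:chain}, this proves the first claim.

For the second claim, choose $\theta\in(0,1)$, $a_0<a$ and $b_0<b$ such that $a'<\theta a_0$ and $b'<(1-\theta)b_0$. For every large $m$ there is a tester with $m$ uses, $\alpha^{\iid}\le e^{-ma_0}$ and $\beta^{\iid}\le e^{-mb_0}$. Interleave $k$ copies, and reject $\cN$ if and only if at least $\theta k$ of them reject. By Corollary~\ref{cor:threads},
\begin{equation}
\alpha^{\seq}\le e^{n\delta}2^ke^{-n\theta a_0},\qquad\beta^{\seq}\le e^{n\delta}2^ke^{-n(1-\theta)b_0}.
\end{equation}
Choosing $m$ and $L$ so that $\delta+(\log2)/m$ is sufficiently small achieves $(a',b')$.
\end{proof}

The same reductions apply to communication, because a sender and a receiver together form a tester. We allow them unlimited shared randomness, hidden from the jammer. They may also be given shared entanglement, a noiseless classical or quantum feedback link that the jammer can neither read nor disturb, or both. Fix any one of these choices of assistance. Let $C^\star(\cN)$ be the supremum of the rates at which classical messages can be sent with vanishing maximal error against all $\star$ jammers. Thus $C^{\iid}$ is the capacity of the compound channel $\{\cN_\sigma\}_\sigma$.

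\begin{shaded}
\begin{theorem}(Coding.)\label{thm:coding}
With secret shared randomness, the following hold for every $\cN\in\CPTP(\sys{AE}:\sys{BF})$.
\begin{enumerate}
\item Suppose that a code of blocklength $n$ without feedback has error at most $\epsilon$ against i.i.d.\ jammers. Then its random permutation has error at most $g_n^2\epsilon$ against sequential jammers. The error may be the average or maximal error for classical messages, or one minus the entanglement fidelity. Hence the optimal error exponent at each rate is the same for the three classes of jammers.
\item For each of the above choices of assistance, $C^{\seq}(\cN)=C^{\prl}(\cN)=C^{\iid}(\cN)$.
\end{enumerate}
\end{theorem}
\end{shaded}
\begin{proof}
Each of the errors in the first claim is the probability of an outcome of a parallel tester, or a maximum of such probabilities over messages. The claim follows from~\eqref{eq:perm}.

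For the second claim, we must show $C^{\seq}\ge C^{\iid}$. We use the Gilbert--Varshamov bound: over an alphabet of size $M$, there is a code of length $k$ with distance greater than $2\theta k$ and at least $2^{-k}M^{(1-2\theta)k}$ words. It corrects $\theta k$ errors.

Let $0<R<C^{\iid}$. Take a code of rate above $R$, with large blocklength and small maximal error $\epsilon$ against i.i.d.\ jammers. Concatenate it with an outer code that has $\theta=2\epsilon$. Against an i.i.d.\ jammer the inner blocks fail independently, so Hoeffding's inequality bounds the error by $e^{-2\epsilon^2k}$. We obtain a constant $c>0$ and, for arbitrarily large $m$, codes of blocklength $m$ and rate at least $R$ whose maximal error against i.i.d.\ jammers is at most $e^{-cm}$.

Now fix $\theta\in(0,1/2)$, and choose such an $m$ and an $L$ with $\delta(m,L)+(\log2)/m\le c\theta/2$. Interleave $k$ copies of the code, using the shared randomness to draw the schedule. Let the threads carry the letters of an outer codeword. By Corollary~\ref{cor:threads}, against any sequential jammer and for any message, at least $\theta k$ letters are wrong with probability at most $e^{-nc\theta/2}$. Otherwise the message is decoded correctly. The rate is at least $(1-2\theta)R-(\log2)/m$, which can be made arbitrarily close to $R$. No assistance beyond that of the inner code and the shared randomness has been used.
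\end{proof}

\begin{remark}
The entanglement-assisted classical capacity of a compound channel $\{\cN_\sigma\}_\sigma$ without feedback is $\sup_\psi\inf_\sigma I(\sys R:\sys B)_{\cN_\sigma(\psi)}$, where $\psi$ ranges over pure states on $\sys{RA}$~\cite{BGW17,BJK17}. The same formula is known for parallel jammers~\cite{Bel24,CYB25}. By Theorem~\ref{thm:coding}, it remains valid when the jammer has a quantum memory and receives the whole environment of every past use.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}

We have shown that a sequential quantum jammer, once the channel uses are secretly permuted, makes no event more than polynomially more likely than the best i.i.d.\ jammer does. The reason is general: within any compact convex set, product tests alone decide whether a de Finetti reduction holds. For adaptive protocols, interleaving on many time scales takes the place of the permutation.

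\paragraph{Fully sequential testers.} We do not know whether the factor of two in Theorem~\ref{thm:sequential} can be removed. It arises because we combine many short tests, whereas the best test might be a single long adaptive chain. By Theorem~\ref{thm:parallel}, any gap between parallel and sequential jammers would require testers whose number of rounds is not $o(n)$. Note also that our results compare jammers for a fixed class of testers. They do not compare the classes of testers with each other.

\paragraph{The size of the overheads.} The best exponent of $n$ in~\eqref{eq:perm} is at most $2(d^2-1)$, and the example below shows that it can be as large as $1/2$. We have not determined it. Theorem~\ref{thm:interleave} needs at least $Lm^L$ threads and uses an unrestricted amount of secret randomness. Reducing these requirements would be important for finite blocklengths.

\appendix
\section{A polynomial factor is necessary in Theorem~\ref{thm:perm}}\label{app:example}

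Let $\sys A$ be trivial, and let $\sys E$, $\sys B$ and $\sys F$ be qubits. The channel measures $\sys E$ in the computational basis, flips the result with probability $1/4$, and writes the resulting bit to both $\sys B$ and $\sys F$. For even $n$, consider the permutation-invariant event that the output contains equally many zeros and ones.

Against a parallel jammer, the output is a mixture of strings of independent bits, each equal to one with probability $1/4$ or $3/4$. The modulus of the characteristic function of their sum is $(1-\frac34\sin^2\frac t2)^{n/2}$. By Fourier inversion, the event has probability $O(n^{-1/2})$.

A sequential jammer can input the symbol that has appeared less often so far, and a uniform bit in case of a tie. The difference of the two counts is then a reversible Markov chain on $\mathbb Z$ that starts at $0$ and, away from $0$, steps towards $0$ with probability $3/4$. Its stationary distribution is $\pi(0)=1/3$ and $\pi(j)=2\cdot3^{-|j|-1}$ for $j\ne0$. If $p$ is the law of the chain after $n/2$ steps, reversibility and the Cauchy--Schwarz inequality show that it is at $0$ after $n$ steps with probability
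\begin{equation}
\pi(0)\sum_j\frac{p(j)^2}{\pi(j)}\ge\pi(0)=\frac13 .
\end{equation}
So the factor in~\eqref{eq:perm} must be at least of order $\sqrt n$ for this channel, even if $\Omega_n$ is replaced by an arbitrary parallel jammer.
\end{document}
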